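# Global Convergence of Proximal Stochastic Denoising Regularization and Its Sharp Regularity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** SNORE Prox restores an image by denoising a re-noised iterate and then taking a proximal step on the data-fidelity. Its known guarantees concern critical points, whereas restoration asks for a global minimizer, the maximum a posteriori (MAP) estimate. We prove that the annealed algorithm, run with the exact MMSE denoiser and one universal schedule, converges almost surely to the set of global MAP estimates from any initialization. The prior may be any positive density of Hölder exponent $\beta>1/3$ on an unknown smooth, closed, connected manifold. No convexity is assumed, and the only randomness is the noise already fed to the denoiser. The exponent is sharp. For a prior of exponent $1/3$, the denoiser turns this noise into a force that survives annealing and drives the algorithm to a wrong image.

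**Keywords:** Plug-and-play, global optimization, annealing, manifold hypothesis

## 1 Introduction

**Restoration is a global problem.** Let $f$ be the negative log-likelihood of a degraded observation. Under the manifold hypothesis, the prior $p$ has a density $e^u$ with respect to the volume of a submanifold $\mathcal M\subset\mathbb R^d$. For a regularization weight $\lambda>0$, the MAP estimates form the set

$$S=\operatorname*{arg\,min}_{x\in\mathcal M}F(x),\qquad F=f-\lambda u. \tag{1}$$

The algorithm knows neither $\mathcal M$ nor $u$. It only calls the MMSE denoiser $D_\sigma(y)=\mathbb E[X\mid X+\sigma z=y]$, where $X\sim p$ and $z\sim\mathcal N(0,I_d)$.

**SNORE Prox re-noises its iterates.** This algorithm, introduced in [16], reads

$$x_{k+1}=\mathrm{Prox}_{\delta f}\big(x_k-\eta\,(x_k-D_\sigma(x_k+\sigma z_{k+1}))\big),\qquad \eta=\frac{\lambda\delta}{\sigma^2}, \tag{2}$$

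with independent standard Gaussian vectors $z_k$. Its annealed version runs (2) in stages with decreasing $\sigma$. That version gives the best inpainting results in the experiments of Renaud, Hermant and Papadakis [15].

**Existing non-convex guarantees are local.** The analysis in [15] keeps $\sigma$ fixed and controls the gradient of a smoothed objective. Critical points in the limit $\sigma\to0$ are studied in [11,13,16], and stationarity on a data manifold in [9]. Hurault [8] analyzes deterministic and stochastic schemes with a decreasing noise level. MAP guarantees for specially designed annealed schemes are given in [14], for log-concave priors, and in [10]. To our knowledge, no earlier result shows that SNORE Prox solves (1) when $F$ has spurious local minima.

| References | Noise level | Prior or denoiser | Guarantee |
|---|---|---|---|
| [15] | fixed | Lipschitz gradient-step denoiser | stationarity |
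| [11,13,16] | $\sigma\to0$ | smooth density on $\mathbb R^d$ | stationarity |
| [14] | $\sigma\to0$ | smooth, log-concave | MAP |
| this paper | $\sigma\to0$ | $C^\beta$ on a manifold, $\beta>1/3$ | global MAP |
| this paper | $\sigma\to0$ | $C^{1/3}$ on a circle | counterexample |

*Table 1. Guarantees for denoiser-based restoration.*

**The injected noise acts as a temperature.** For smooth $u$, iteration (2) formally resembles a Langevin step on $\mathcal M$ at temperature $\eta/2$. This suggests an analogy with simulated annealing [4,7], but those results do not apply. For a Hölder prior, the drift can be of size $\sigma^{\beta-1}$ and oscillate at scale $\sigma$, which is nearly the length of one step. Moreover, the noise passes through the denoiser, so its law oscillates together with the drift. We show that the resulting errors of orders $\sigma^{\beta-1}$ and $\sigma^{2\beta-1}$ cancel, while the error of order $\sigma^{3\beta-1}$ need not.

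**Contributions.** **(a)** Section 2 shows that the iterates reach the manifold from any starting point. **(b)** Section 3 shows, for $\beta>1/3$, that they concentrate near $S$ with a constant step-size (Theorem 1) and converge to $S$ under annealing (Theorem 2). **(c)** Section 4 shows that both conclusions fail for $\beta=1/3$ (Theorem 3).

The proofs use the perturbed test function method [12]. The conjugation in Section 3.1 is in the spirit of postprocessed integrators [17].

## 2 Convergence analysis: distance to the manifold

**Assumption 1.** $\mathcal M$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $n\ge1$. The function $u$ is $\beta$-Hölder with $0<\beta<1$, and $D_\sigma$ is the exact MMSE denoiser.

**Assumption 2.** $f:\mathbb R^d\to\mathbb R$ has a Lipschitz gradient.

Assumption 1 allows $F$ to be nowhere differentiable and to have infinitely many local minima. Assumption 2 amounts to the weak convexity and smoothness required in [15]. It covers all linear degradations with Gaussian noise.

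**Notation.** Replacing $(f,\delta)$ by $(f/\lambda,\lambda\delta)$, we take $\lambda=1$ in all lemmas and proofs, so $\delta=\eta\sigma^2$. Set $T=\eta/2$ and $\ell=\log(1/\sigma)$. Throughout, $\sigma$ is small enough and $1/\ell\le\eta\le1$.

Constants $C$ depend only on $\mathcal M,u,f,\beta$ and the order of the derivatives involved. We write

$$a\lesssim b\quad\text{or}\quad a=\tilde O(b)\qquad\text{when}\qquad |a|\le Ce^{C/\eta}\ell^C\,b.$$

The event $|z|>\ell$ has probability smaller than every power of $\sigma$. We therefore discard it in Taylor expansions under an expectation.

Let $\operatorname{dist}(x)$ be the distance to $\mathcal M$, and let $\pi$ be the nearest-point projection, which is smooth near $\mathcal M$. We write $x^+$ for one step of (2) from $x$, and $G_t$ for convolution with $\mathcal N(0,t^2I)$.

**Lemma 1.** *Under Assumption 1, there are $r_0>0$ and, for each small $\sigma$, a smooth compactly supported function $U$ such that*

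$$D_\sigma(y)=\pi(y)+\sigma^2\nabla U(y)\ \text{ if }\operatorname{dist}(y)\le r_0,\qquad |U-u|\le C\sigma^\beta\ \text{ on }\mathcal M. \tag{3}$$

*Moreover, $H=U$ satisfies $\|H\|_{C^\beta}\le C$ and*

$$|\nabla^jH(y)|\le C(1+\sigma^{\beta-j}),\qquad |\partial_e\nabla^jH(y)|\le C\big(1+\sigma^{\beta-j-1}(\sigma+|y-\bar x|)\big) \tag{4}$$

*for all $j\ge0$, $y\in\mathbb R^d$, $\bar x\in\mathcal M$ and unit vectors $e$ normal to $\mathcal M$ at $\bar x$.*

Lemma 1 refines the known approximation of the denoiser by a projection (see [9]). It says that the correction is rough only along $\mathcal M$. The proof is in Appendix A.

**Lemma 2.** *Under Assumptions 1 and 2, there is $C_0$ with the following property. Let $\mathcal T=\{\operatorname{dist}\le C_0\sigma^2\ell^2\}$ and $m_0=1+\mathbb E|x_0|^2$, with $x_0$ independent of the noise. For every $k\ge\sigma^{-2}$,*

$$\mathbb E\operatorname{dist}(x_k)^2\le\sigma m_0,\qquad \mathbb P\big(x_j\in\mathcal T\text{ for all }k\le j\le k+\sigma^{-3}\big)\ge1-C\sigma m_0.$$

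Re-noising is essential here. Without it, the center of a uniformly weighted sphere would be a fixed point for $f=0$.

*Proof.* Let $p_y$ be the law of $X$ given $X+\sigma z=y$. Put $y=x+\sigma z$ and $\tilde x=x+\eta(D_\sigma(y)-x)$. Then

$$\operatorname{dist}(\tilde x)^2\le\int|\tilde x-a|^2dp_y(a)=\int|x-a|^2dp_y(a)-\eta(2-\eta)|D_\sigma(y)-x|^2.$$

Balls of radius $\sigma$ centered on $\mathcal M$ have prior mass at least $\sigma^n/C$. Since $\mathrm{KL}(p_y\|p)\ge0$,

$$\int|y-a|^2dp_y\le-2\sigma^2\log\int e^{-|y-a|^2/2\sigma^2}dp\le(\operatorname{dist}(y)+\sigma)^2+C\sigma^2\ell.$$

Hence $\mathbb E\int|x-a|^2dp_y\le(\operatorname{dist}(x)+C\sigma\sqrt\ell)^2$.

Next, the function $\Lambda(z)=\sigma\log\int e^{\langle z,a-x\rangle/\sigma}dp_x(a)$ is convex, vanishes at $0$, and has gradient $D_\sigma(x+\sigma z)-x$. Thus $|z||\nabla\Lambda(z)|\ge\max(\Lambda(z),0)$. By Jensen's inequality and $\cosh t\ge e^{|t|}/2$,

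$$\max(\Lambda(z),\Lambda(-z))\ge\int|\langle z,a-x\rangle|\,dp_x(a)-\sigma.$$

Taking expectations and using Cauchy–Schwarz gives

$$2\sqrt d\,\big(\mathbb E|D_\sigma(y)-x|^2\big)^{1/2}\ge\sqrt{2/\pi}\,\operatorname{dist}(x)-\sigma.$$

Finally, $x^+=\tilde x-\delta\nabla f(x^+)$, so $|x^+-\tilde x|\le C\delta(1+\operatorname{dist}(\tilde x))$. These bounds and Young's inequality yield

$$\mathbb E\operatorname{dist}(x^+)^2\le(1-\eta/C)\operatorname{dist}(x)^2+C\sigma^2\ell/\eta.$$

This proves the first claim, in fact for all $k\ge1/\sigma$.

Suppose now that $\operatorname{dist}(x)\le r_0/2$ and $|z|\le\ell$. Write $\bar x=\pi(x)$ and $\nu=x-\bar x$. By (3),

$$x^+=\bar x+(1-\eta)\nu+\eta(\pi(y)-\bar x)+\delta\nabla U(y)-\delta\nabla f(x^+). \tag{5}$$

The chord $\pi(y)-\bar x$ has length at most $C\sigma\ell$, so its normal component at $\bar x$ is at most $C\sigma^2\ell^2$. The normal component of $\nabla U(y)$ is bounded by (4). The tangential component of $x^+-\bar x$ is at most $C\eta\sigma\ell$. Therefore

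$$\operatorname{dist}(x^+)\le(1-\eta/2)\operatorname{dist}(x)+C\eta\sigma^2\ell^2.$$

Apply Markov's inequality at time $k-\lceil1/\sigma\rceil$, and iterate this bound on the event that all subsequent noises up to time $k+\sigma^{-3}$ have norm at most $\ell$. ∎

The next lemma reduces one step to the tangent plane. We denote by $z^\top$ the tangential component of $z$ at $\bar x$.

**Lemma 3.** *Under Assumptions 1 and 2, let $x\in\mathcal T$ and $\bar x=\pi(x)$. Suppose that $\|\varphi\|_\infty\lesssim1$ and that $\nabla\varphi=v+\tilde O(\sigma^\beta)$ on $B(\bar x,2\sigma\ell)$, where $v=\tilde O(1)$ is tangent at $\bar x$. Then*

$$\mathbb E\varphi(x^+)-\varphi(x)=\mathbb E\varphi\big(\bar x+\eta\sigma z^\top+\delta\nabla U(\bar x+\sigma z^\top)\big)-\varphi(\bar x)-\delta\langle\nabla f(\bar x),v\rangle+\tilde O(\delta\sigma^\beta).$$

*Proof.* In (5), expand $\pi$ to second order, and use (4) to remove the normal displacement from the argument of $\nabla U$. The difference between $x^+$ and the argument of $\varphi$ on the right is

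$$(1-\eta)\nu+\tfrac\delta2\nabla^2\pi(\bar x)[z,z]-\delta\nabla f(\bar x)+\tilde O(\sigma^{2+\beta}).$$

This vector is $\tilde O(\sigma^2)$, so it changes $\varphi$ by its inner product with $v$, up to $\tilde O(\sigma^{2+\beta})$. Both $\nu$ and the mean curvature vector $\mathbb E\nabla^2\pi(\bar x)[z,z]=\Delta\pi(\bar x)$ are orthogonal to $v$. Likewise $\varphi(x)=\varphi(\bar x)+\tilde O(\sigma^{2+\beta})$. ∎

## 3 Convergence analysis: global minimizers

We first compare one step of SNORE Prox with a reversible diffusion on $\mathcal M$. We then treat constant parameters and annealing in turn. When $\beta>1/3$, we may decrease $\beta$ and assume $\beta\le1/2$.

### 3.1 Main technical result

For a smooth function $V$ on $\mathcal M$, let

$$L\psi=T\Delta_{\mathcal M}\psi-\langle\nabla V,\nabla\psi\rangle.$$

Call $\psi\in C^\infty(\mathcal M)$ *admissible* if $\|L^j\psi\|_\infty\le1$ for $0\le j\le3$.

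**Lemma 4.** *Under Assumptions 1 and 2, let $1/3<\beta\le1/2$ and $\alpha=3\beta-1$. There are a smooth $V$ with $\|V-F\|_\infty\le C\sigma^\beta$ and a linear map $\Gamma:C^\infty(\mathcal M)\to C(\mathbb R^d)$ such that, for every admissible $\psi$ and every $x\in\mathcal T$,*

$$\begin{gathered}\|\Gamma\psi\|_\infty\lesssim1,\qquad\Gamma\psi(x)=\psi(\pi(x))+\tilde O(\sigma^\alpha),\\ \mathbb E\,\Gamma\psi(x^+)-\Gamma\psi(x)=\delta L\psi(\pi(x))+\tilde O(\delta\sigma^\alpha).\end{gathered} \tag{6}$$

The error in (6) is small even though the drift of the algorithm may diverge as $\sigma\to0$.

*Proof.* **Step 1: three smoothing operators.** Define

$$q(\xi)=\frac{\eta^2|\xi|^2/2}{1-e^{-\eta^2|\xi|^2/2}},\qquad \hat A=q^{-1/2}e^{-\eta(2-\eta)|\xi|^2/4},\qquad \hat K=q\hat A,\qquad \hat B=\frac{e^{-|\xi|^2/2}}{\hat A}. \tag{7}$$

Let $A,K,B$ be the convolution operators on $\mathbb R^d$ with symbols $\hat A(\sigma\xi),\hat K(\sigma\xi),\hat B(\sigma\xi)$. The functions $\hat B$, $\hat A(\cdot/\sqrt\eta)$ and $\hat K(\cdot/\sqrt\eta)$ are bounded in the Schwartz space, uniformly in $\eta\in(0,1]$. Each kernel therefore has integral one and $j$-th absolute moment at most $C\sigma^j$. By construction,

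$$(G_{\eta\sigma}-I)K=\delta TA\Delta. \tag{8}$$

Set $W=BU$, which inherits the regularity bounds of Lemma 1, and let $V=G_\sigma f-W$ on $\mathcal M$. Then

$$\|V-F\|_\infty\le C\sigma^\beta,\qquad\|V\|_{C^\beta}\le C,\qquad\|\nabla^jV\|_\infty\le C\sigma^{\beta-j}\quad(j\ge1).$$

Schauder estimates (Appendix B) show that an admissible $\psi$ satisfies

$$\|\psi\|_{C^{1,\beta}}+\|L\psi\|_{C^{1,\beta}}\lesssim1,\qquad\|\nabla^j\psi\|_\infty\lesssim\sigma^{1+\beta-j}\quad(2\le j\le4). \tag{9}$$

Extend $\psi$ to $\mathbb R^d$ as $\psi\circ\pi$ times a fixed cutoff equal to one near $\mathcal M$. By the last paragraph of Appendix A, $H=\nabla\psi$ satisfies (4) for derivatives of total order at most three, with constants $\tilde O(1)$.

**Step 2: two cancellations.** Let $\Theta$ be the signed measure on pairs $(v,w)\in\mathbb R^d\times\mathbb R^d$ with Fourier transform

$$\hat\Theta(\xi,\zeta)=\hat K(\xi)e^{-|\eta\xi+\zeta|^2/2}-\hat A(\xi+\zeta)\hat B(\zeta).$$

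Its absolute moments are bounded, and

$$\begin{aligned}R(y)&:=\mathbb E\langle\nabla K\psi(y+\eta\sigma z),\nabla U(y+\sigma z)\rangle-A\langle\nabla\psi,\nabla W\rangle(y)\\&=\int\langle\nabla\psi(y+\sigma v),\nabla U(y+\sigma w)\rangle\,d\Theta.\end{aligned}$$

Since $\hat B=q^{1/2}e^{-(1+(1-\eta)^2)|\xi|^2/4}$, direct substitution gives

$$\hat\Theta(\xi,-\xi)=0,\qquad\hat\Theta(0,\zeta)=0.$$

Thus $\Theta$ annihilates all functions of $v-w$ and all functions of $w$.

Let $I_t(y)=\langle\nabla\psi(y+\sigma(v-w+tw)),\nabla U(y+\sigma tw)\rangle$. Then $\partial_tI_t=\sigma\operatorname{div}(wI_t)$ and $\int I_1\,d\Theta=R$. The first cancellation gives $\int I_0\,d\Theta=0$. Consequently $R=\operatorname{div}J$, where

$$J(y)=\sigma\int_0^1\!\!\int w\,\big\langle\nabla\psi(y+\sigma(v-w+tw))-\nabla\psi(y),\nabla U(y+\sigma tw)\big\rangle\,d\Theta\,dt.$$

The second cancellation allowed us to subtract $\nabla\psi(y)$, which gains a factor $\sigma^\beta$. For a unit normal $e$ at $\bar x=\pi(x)$, Leibniz's rule and (4) now give

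$$\begin{aligned}\|\nabla^jJ\|_\infty&\lesssim\sigma^{2\beta-j}&&(0\le j\le3),\\|\partial_e\nabla^jJ(y)|&\lesssim\sigma^{-j}\big(\sigma^\beta+\sigma^{2\beta-1}|y-\bar x|\big)&&(0\le j\le2).\end{aligned} \tag{10}$$

**Step 3: removing the divergence.** Let $m=\lceil1/(\eta^2\sigma)\rceil$ and define

$$\phi=\delta\sum_{i=0}^{m-1}G_{\eta\sigma}^{\,i}\operatorname{div}J,\qquad\Gamma\psi=K\psi+\phi.$$

The Gaussian kernel of $G_{\eta\sigma}^{\,m}$ has width of order $\sqrt\sigma$, and $2\beta-1/2\ge\alpha$. Telescoping and (10) give

$$(G_{\eta\sigma}-I)\phi=-\delta R+\tilde O(\delta\sigma^\alpha). \tag{11}$$

For $1\le i<m$, the kernel of $\nabla^jG_{\eta\sigma}^{\,i}$ has $L^1$ norm at most $C(\eta\sigma\sqrt i)^{-j}$ and width at most $C\sqrt\sigma$. We put up to two derivatives on this kernel, bound the term $i=0$ directly, and use $\sum_{1\le i<m}1/i\le C\ell$. From (10),

$$\|\phi\|_\infty\lesssim\sigma,\qquad\|\nabla\phi\|_\infty\lesssim\sigma^{2\beta},\qquad\|\nabla^2\phi\|_\infty\lesssim\sigma^{2\beta-1},$$

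and $|\partial_e\nabla\phi|\lesssim\sigma^\alpha$ on $B(\bar x,2\sigma\ell)$.

Since $\pi(\bar x+te)=\bar x$ for small $t$, we also have $|\partial_e^2\psi(y)|\lesssim|y-\bar x|+\sigma^{\beta-1}|y-\bar x|^2$. Altogether, $\varphi=\Gamma\psi$ satisfies

$$\begin{gathered}\|\varphi-\psi\|_\infty\lesssim\sigma,\qquad\|\nabla\varphi-\nabla\psi\|_\infty\lesssim\sigma^\beta,\qquad\|\nabla^2\varphi\|_\infty\lesssim\sigma^{\beta-1},\\|\partial_e\nabla\varphi|\lesssim1\quad\text{and}\quad|\partial_e^2\varphi|\lesssim\sigma^\alpha\quad\text{on }B(\bar x,2\sigma\ell).\end{gathered} \tag{12}$$

The first line of (6) follows.

**Step 4: one iteration.** Apply Lemma 3 with $v=\nabla\psi(\bar x)$. The expectation on its right-hand side equals

$$\mathbb E\varphi(\bar x+\eta\sigma z^\top)+\delta\,\mathbb E\langle\nabla\varphi(\bar x+\eta\sigma z^\top),\nabla U(\bar x+\sigma z^\top)\rangle,$$

up to a Taylor remainder bounded by $\delta^2\|\nabla^2\varphi\|_\infty\|\nabla U\|_\infty^2\lesssim\delta\sigma^{3\beta-1}$. We make three replacements.

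- In the first term, replace $z^\top$ by $z$. The normal component of $z$ is centered and independent of $z^\top$, so (12) bounds the error by $\tilde O(\delta\sigma^\alpha)$.
- In the second term, replace $z^\top$ by $z$. By (4) and (12), the error is $\tilde O(\delta\sigma^\beta)$.
- In the second term, replace $\varphi$ by $K\psi$. The error is at most $\delta\|\nabla\phi\|_\infty\|\nabla U\|_\infty\lesssim\delta\sigma^{3\beta-1}$.

By (8), (11) and the definition of $R$, we obtain

$$\mathbb E\varphi(x^+)-\varphi(x)=\delta A\big[T\Delta\psi+\langle\nabla\psi,\nabla W\rangle\big](\bar x)-\delta\langle\nabla f,\nabla\psi\rangle(\bar x)+\tilde O(\delta\sigma^\alpha).$$

On $\mathcal M$ we have $\Delta(\psi\circ\pi)=\Delta_{\mathcal M}\psi$. There the bracket equals $L\psi+\langle\nabla G_\sigma f,\nabla\psi\rangle$, whose $C^\beta$ norm is $\tilde O(1)$ by (9). Moving a distance $t\sigma$ from $\mathcal M$ along a normal changes the bracket by $\tilde O(\sigma^\beta(1+t)^2)$, by (4). So $A$ changes its value at $\bar x$ by $\tilde O(\sigma^\beta)$. Since $|\nabla G_\sigma f-\nabla f|\le C\sigma$, this proves (6). ∎

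### 3.2 Reaching a neighborhood of the MAP with a constant step-size

Let $\mu_\eta$ be the probability measure on $\mathcal M$ with density proportional to $e^{-2F/(\lambda\eta)}$. We write $W_1$ for the Wasserstein distance.

**Theorem 1 (Constant step-size).** *Under Assumptions 1 and 2 with $\beta>1/3$, there are $c,\sigma_0>0$, and $\kappa>0$ depending only on $\beta$ and $n$, such that the following holds. If*

$$\sigma\le\sigma_0,\qquad\frac{c}{\log(1/\sigma)}\le\eta\le1,\qquad N\ge\sigma^{-3}, \tag{13}$$

*then, for any $x_0$ independent of the noise, the iterates (2) satisfy*

$$W_1\big(\mathrm{Law}(x_N),\mu_\eta\big)\le\sigma^\kappa\,(1+\mathbb E|x_0|^2).$$

The measure $\mu_\eta$ concentrates on $S$ as $\eta\to0$. Condition (13) lets $\eta$ and $\sigma$ vanish together, so Theorem 1 places the last iterate near a global minimizer.

*Proof.* Take $V$ and $\Gamma$ from Lemma 4, and let $\mu$ have density proportional to $e^{-V/T}$. This density lies between $e^{-C/\eta}$ and $e^{C/\eta}$. Hence $\mu$ inherits the Poincaré and Nash inequalities of $\mathcal M$, with constants $\tilde O(1)$.

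We use two classical facts for $t\le1$. The Nash inequality bounds the kernel of $e^{tL}$ by $\tilde O(t^{-n/2})$ [2]. On a weighted manifold, this implies the Gaussian bound $\tilde O(t^{-n/2}e^{-r^2/5t})$ at geodesic distance $r$ [6].

Let $h$ be $1$-Lipschitz on $\mathbb R^d$ and vanish at a point of $\mathcal M$. Set $\psi_t=e^{tL}h$. The kernel bounds, the spectral theorem and the Poincaré inequality give

$$\begin{gathered}\|\psi_t-h\|_\infty\lesssim\sqrt t,\qquad\|L^j\psi_t\|_\infty\lesssim\min(t,1)^{-j-n/4},\\\|\psi_t-\mu(h)\|_\infty\lesssim\exp(-te^{-C/\eta})\quad(t\ge1).\end{gathered} \tag{14}$$

Choose $t_0=\sigma^{\alpha/(16+n)}$. For $t\ge t_0$, both $\psi_t$ and $L\psi_t$ are admissible after division by a factor $\tilde O(\sigma^{-\alpha/4})$.

Let $N'=N-\lceil\sigma^{-\alpha/4}/\delta\rceil$, so that $N'\ge N/2$. For $N'\le k\le N$, put $\psi^k=\psi_{t_0+(N-k)\delta}$. Apply (6) to $\psi^{k+1}$ and to $\psi^k-\psi^{k+1}=\int_0^\delta Le^{sL}\psi^{k+1}ds$. For $x\in\mathcal T$, this gives

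$$\begin{aligned}\mathbb E\,\Gamma\psi^{k+1}(x^+)-\Gamma\psi^{k+1}(x)&=\delta L\psi^{k+1}(\pi(x))+\tilde O(\delta\sigma^{3\alpha/4}),\\\Gamma\psi^{k}(x)-\Gamma\psi^{k+1}(x)&=\delta L\psi^{k+1}(\pi(x))+\tilde O(\delta\sigma^{3\alpha/4}).\end{aligned}$$

Subtract these identities and sum from $N'$ to $N$, stopping when $x_k\notin\mathcal T$. The accumulated error is $\tilde O(\sigma^{\alpha/2})$. By Lemma 2, stopping has probability at most $C\sigma m_0$. Therefore

$$\mathbb E\,\Gamma\psi^N(x_N)=\mathbb E\,\Gamma\psi^{N'}(x_{N'})+\tilde O(\sigma^{\alpha/2}m_0).$$

By (6), (14) and Lemma 2, the left side is $\mathbb Eh(x_N)+\tilde O(\sqrt{t_0}\,m_0)$.

Under (13), $e^{C/\eta}\le\sigma^{-C/c}$. For $c$ large, (14) thus gives $\psi^{N'}=\mu(h)+\tilde O(\sigma)$, and the right side is $\mu(h)+\tilde O(\sigma^{\alpha/2}m_0)$. Moreover, $\mu(h)=\mu_\eta(h)+\tilde O(\sigma^\beta)$ because $\|V-F\|_\infty\le C\sigma^\beta$.

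Taking the supremum over $h$, we find $W_1\lesssim\sigma^{2\kappa}m_0$ with $\kappa=\alpha/(64+4n)$. For $c$ large and $\sigma_0$ small, the hidden factor is at most $\sigma^{-\kappa}$. ∎

### 3.3 Convergence to the MAP with annealing

In stage $i$, run (2) from the output of the previous stage with

$$\sigma_i=2^{-i},\qquad\delta_i=\frac{\sigma_i^2}{\lambda\sqrt i},\qquad N_i=8^i\ \text{iterations}. \tag{15}$$

Start at any stage for which $\delta_i\operatorname{Lip}(\nabla f)<1$, so that the proximal step is well defined. Let $X_i$ be the last iterate of stage $i$.

**Theorem 2 (Global convergence).** *Under Assumptions 1 and 2 with $\beta>1/3$, for every starting point in $\mathbb R^d$,*

$$\operatorname{dist}(X_i,S)\longrightarrow0\quad\text{almost surely}.$$

*In particular, if the MAP estimate is unique, then $X_i$ converges to it almost surely.*

The schedule uses no information about the prior. Over all iterations, its step-sizes are non-increasing, non-summable and square-summable, as in [15]. Global convergence comes from lowering $\sigma$ along with them, so that $\delta/\sigma^2$ decreases slowly.

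*Proof.* Since $\eta_i=i^{-1/2}$, condition (13) holds for all large $i$. Each $X_i$ has a finite second moment, because the denoiser is bounded and the proximal map is Lipschitz. For large $i$, Lemma 2 gives $\mathbb E\operatorname{dist}(X_i)^2\le\sigma_i(1+\mathbb E|X_{i-1}|^2)$, so these moments are bounded.

Fix $\varepsilon>0$. By continuity of $F$, the points at distance at least $\varepsilon$ from $S$ have $\mu_\eta$-mass at most $C_\varepsilon e^{-c_\varepsilon/\eta}$, with $c_\varepsilon>0$. Theorem 1 yields

$$\mathbb P\big(\operatorname{dist}(X_i,S)\ge2\varepsilon\big)\le C_\varepsilon e^{-c_\varepsilon\sqrt i}+O(2^{-\kappa i}/\varepsilon).$$

The right side is summable, and the Borel–Cantelli lemma applies. ∎

## 4 Failure at the exponent one third

We now show that the restriction $\beta>1/3$ belongs to the algorithm. Let $\mathcal M$ be the unit circle in $\mathbb R^2$, parametrized by the angle $\theta$. Take $\lambda=1$ and $f(x)=\frac12(x_1-1)^2$, an inpainting problem in which the second pixel is missing.

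**Theorem 3 (Sharpness).** *There are a prior with $u\in C^{1/3}(\mathcal M)$ and a compact set $\tilde S$, disjoint from $S$, such that under the schedule (15), from any starting point, $\operatorname{dist}(X_i,\tilde S)\to0$ almost surely along a deterministic subsequence.*

The construction uses an asymmetric periodic profile. For $z\sim\mathcal N(0,1)$, let

$$w(s)=2e^{1/2}\cos s+2e^2\sin2s,\qquad Y_\varepsilon(s)=\log\mathbb E\,e^{\varepsilon w(s+z)},\qquad Z=\eta\big(z+Y_\varepsilon'(s+z)\big).$$

Thus $s\mapsto s+Z$ is iteration (2) on the line, with $\sigma=1$, $f=0$ and density $e^{\varepsilon w}$.

**Lemma 5.** *There is a smooth function $\chi(\varepsilon,s)$, $2\pi$-periodic in $s$, vanishing at $\varepsilon=0$ and with derivatives $\tilde O(1)$ for $|\varepsilon|\le1$, such that*

$$\mathbb E\big[Z+\chi(\varepsilon,s+Z)\big]-\chi(\varepsilon,s)=\eta\,\gamma(\eta)\,\varepsilon^3+\tilde O(\varepsilon^4).$$

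*The function $\gamma$ is bounded on $(0,1]$, and as $\eta\to0$,*

$$\gamma(\eta)\longrightarrow\gamma_0=8e^{-1}-12e^{-3}+4e^{-4}>2.4.$$

Lemma 5, proved in Appendix C, says that a periodic prior can push the iterates steadily in one direction. An oscillation of amplitude $\sigma^\beta$ and period $2\pi\sigma$ then produces a force of order $\sigma^{3\beta-1}$.

*Remark 1.* Transport caused by state-dependent noise is known in physics as a ratchet effect [1]. The cubic scaling is the same as the one behind the exponent $1/3$ in Onsager's conjecture [3].

*Proof of Theorem 3.* Choose $s_j\in\{2^{-i}\}$ with $s_1$ small and $s_{j+1}\le e^{-1/s_j}$. Up to a normalizing constant, which we omit, set

$$u(\theta)=\cos\theta\,\sum_{j\ge1}s_j^{1/3}\,w(\theta/s_j).$$

Splitting the sum at $s_j\approx|\theta-\theta'|$ shows that $u\in C^{1/3}$. Also $\|u\|_\infty\le Cs_1^{1/3}$, with $C$ independent of $s_1$.

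Fix $\sigma=s_j$ and $\omega=\sigma^{1/3}$. Then $u=u_0+\omega\cos\theta\,w(\theta/\sigma)+O(\sigma^2)$, where $u_0$ collects the first $j-1$ terms. Every derivative of $u_0$ is bounded by a constant times a power of $\ell$.

**One iteration.** Write $s=\theta/\sigma$ and $\varepsilon=\omega\cos\theta$. By (17) in Appendix A, the derivative $U'(\theta)$ along the circle is the mean of $\sigma^{-2}\sin t$ under the density proportional to $\exp(u(\theta+t)-(1-\cos t)/\sigma^2)$.

Substitute $t=\sigma v$. Up to $\tilde O(\sigma\omega)$, the number $\sigma U'(\theta)$ is the mean of $v$ under the density proportional to

$$\exp\big(\varepsilon w(s+v)+\sigma u_0'(\theta)v-v^2/2\big).$$

Without the linear term, this mean is $Y_\varepsilon'(s)$. The variance is $1+\tilde O(\omega)$, so

$$\sigma U'(\theta)=Y_\varepsilon'(s)+\sigma u_0'(\theta)+\tilde O(\sigma\omega).$$

By (4), the point $\bar x+\eta\sigma z^\top+\delta\nabla U(\bar x+\sigma z^\top)$ of Lemma 3 therefore has angle

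$$\theta^+=\theta+\sigma Z+\delta u_0'(\theta)+\tilde O(\sigma^2\omega).$$

**The effective objective.** Let $g(\theta)=\sin\theta-\frac13\sin^3\theta$, so that $g'=\cos^3\theta$. Define

$$V=f-u_0-\gamma(\eta)g,\qquad\Gamma\psi(\theta)=\psi(\theta)+\sigma\psi'(\theta)\chi(\omega\cos\theta,\theta/\sigma),$$

and extend $\Gamma\psi$ radially, with a cutoff. For admissible $\psi$, the identity $(e^{-V/T}\psi')'=e^{-V/T}L\psi/T$, applied to $\psi$ and to $L\psi$, gives $\|\psi\|_{C^3}\lesssim1$. Taylor's formula yields

$$\begin{aligned}\Gamma\psi(\theta^+)-\Gamma\psi(\theta)={}&\sigma\psi'\big[Z+\chi(\varepsilon,s+Z)-\chi(\varepsilon,s)\big]\\&+\delta u_0'\psi'+\tfrac12\eta^2\sigma^2z^2\psi''+\tilde O(\sigma^2\omega).\end{aligned}$$

Since $\varepsilon^3=\sigma\cos^3\theta$, Lemmas 3 and 5 show that (6) holds for this $V$, with $\alpha=1/3$.

The proof of Theorem 1 used $\beta>1/3$ only through Lemma 4. Here $\|V-(F-\gamma(\eta)g)\|_\infty\le C\omega$. The same proof thus gives, for $\sigma=s_j$ and under (13),

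$$W_1\big(\mathrm{Law}(x_N),\tilde\mu_\eta\big)\le\sigma^\kappa m_0,\qquad\tilde\mu_\eta\propto e^{-2(F-\gamma(\eta)g)/\eta}. \tag{16}$$

**The wrong limit.** Let $\tilde S=\arg\min(F-\gamma_0g)$. Since $\gamma(\eta_i)\to\gamma_0$, the proof of Theorem 2 applied to (16) shows that $\operatorname{dist}(X_i,\tilde S)\to0$ almost surely along the stages with $\sigma_i\in\{s_j\}$.

On $S$ we have $f\le2\|u\|_\infty$. For $s_1$ small, $S$ is therefore close to $\theta=0$, and $F-\gamma_0g>-1/2$ on $S$. At $\theta=\pi/2$, however,

$$F-\gamma_0g\le\tfrac12+\|u\|_\infty-\tfrac23\gamma_0<-1.$$

Hence $S\cap\tilde S=\emptyset$. ∎

## 5 Conclusion

The noise that SNORE Prox feeds to its denoiser is enough for global optimization. On a smooth, closed, connected data manifold, one annealing schedule reaches the global MAP set for every positive prior density of Hölder exponent above $1/3$ (Theorem 2). At the exponent $1/3$, the same noise can change the objective being minimized (Theorem 3).

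The result identifies the limit of the algorithm and gives no practical running time. As in simulated annealing, the number of iterations in Theorem 1 is exponential in $1/\eta$, with constants that depend on the dimension and the geometry. Learned denoisers, singular supports and hard data constraints are not covered.

## A Proof of Lemma 1

For $\operatorname{dist}(y)\le2r_0$ and $a\in\mathcal M$, let $E(y,a)=\frac12(|y-a|^2-\operatorname{dist}(y)^2)$. If $r_0$ is small, then $E(y,a)\ge|\pi(y)-a|^2/4$. Define

$$e^{U(y)}=(2\pi\sigma^2)^{-n/2}\int_{\mathcal M}e^{u(a)-E(y,a)/\sigma^2}\,da. \tag{17}$$

Since $\nabla_yE=\pi(y)-a$, we have $\sigma^2\nabla U=D_\sigma-\pi$.

Use local coordinates $y=(b,\nu)$, where $b$ parametrizes $\pi(y)$ and $\nu$ the normal offset. At the point $a$ with coordinate $b+h$, we have $E=\langle h,Q(b,\nu,h)h\rangle$ for a smooth matrix $Q$. Substitute $h=\sigma v$. Up to a term that is exponentially small together with its derivatives,

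$$e^{U(b,\nu)}=\int e^{u(b+\sigma v)}\,k_\sigma(b,\nu,v)\,dv.$$

The kernel $k_\sigma$ and all its derivatives have Gaussian decay in $v$, uniformly in $\sigma$. Its integral is bounded below, and equals $1+O(\sigma)$ when $\nu=0$. Thus $\|U\|_{C^\beta}\le C$, and $|U-u|\le C\sigma^\beta$ on $\mathcal M$.

Differentiating the integral in $\nu$ applies $\partial_\nu$ to $k_\sigma$. Differentiating it in $b$ applies $\partial_b-\sigma^{-1}\partial_v$. Every resulting kernel that contains a $v$-derivative has integral zero, so in that term we may subtract $e^{u(b)}$ and gain a factor $\sigma^\beta$. Taking logarithms, $H=U$ satisfies

$$|\partial_b^j\partial_\nu^lH|\le C(1+\sigma^{\beta-j}). \tag{18}$$

Multiplying $U$ by a fixed cutoff, equal to one on $\{\operatorname{dist}\le r_0\}$, preserves these bounds.

Finally, (18) implies (4) for any function $H$ supported in this neighborhood. The first bound is the chain rule. For the second, the $b$-component of the constant vector $e$ at $y$ is given by $\nabla\pi(y)e$. It vanishes at $y=\bar x$, so it is $O(|y-\bar x|)$. ∎

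## B Proof of the estimates (9)

We use two interior Schauder estimates [5, Theorem 8.32 and Chapter 6]. For a uniformly elliptic divergence-form equation with $C^\beta$ coefficients, the sup norms of the solution and the right side control the $C^{1,\beta}$ norm of the solution. For a non-divergence equation with coefficients and right side bounded in $C^{j,\beta}$, a bounded solution is bounded in $C^{j+2,\beta}$.

We have $\operatorname{div}(e^{-V/T}\nabla\psi)=e^{-V/T}L\psi/T$. Rescale a ball of radius of order $T^{1/\beta}$ to unit size. The weight $e^{-V/T}$, divided by its value at the center, is then bounded below and bounded in $C^\beta$. The first estimate gives

$$\|L^j\psi\|_{C^{1,\beta}}\lesssim1\qquad(j=0,1,2).$$

Now rescale a coordinate ball of radius $\sigma$ to unit size. The operator $\sigma^2L/T$ is uniformly elliptic, and its coefficients are bounded in every $C^j$, because $\sigma^\beta/T\le1$. The second estimate, applied to $L(L\psi)=L^2\psi$, bounds the rescaled $L\psi$ by $\tilde O(1)$ in $C^{2,\beta}$.

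Let $P$ be the affine Taylor polynomial of $\psi$ at the center of the ball. The function $\tilde\psi=(\psi-P)/\sigma^{1+\beta}$ is $\tilde O(1)$ and solves

$$\frac{\sigma^2}{T}L\tilde\psi=\frac{\sigma^{1-\beta}}{T}(L\psi-LP).$$

After rescaling, the right side is $\tilde O(1)$ in $C^{2,\beta}$. Hence $\tilde\psi$ is $\tilde O(1)$ in $C^{4,\beta}$ on a smaller ball, which proves (9). ∎

## C Proof of Lemma 5

Write $Y=Y_\varepsilon$, and denote the mean over a period by $\langle\cdot\rangle$. View $q$ from (7) as a Fourier multiplier on periodic functions. If $\langle R\rangle=0$, the equation $(G_\eta-I)\chi=-\eta R$ is solved by $\chi''=-\frac2\eta qR$. We also use the identity

$$\big\langle\mathbb E[a(s+\eta z)b(s+z)]\big\rangle=\langle a\,G_{1-\eta}b\rangle.$$

If $\chi$ and its $s$-derivatives are $\tilde O(\varepsilon)$, the left side in Lemma 5 equals

$$\begin{aligned}\eta G_1Y'+(G_\eta-I)\chi&+\eta\,\mathbb E[\chi'(s+\eta z)Y'(s+z)]\\&+\tfrac{\eta^2}2\mathbb E[\chi''(s+\eta z)Y'(s+z)^2]+\tilde O(\varepsilon^4).\end{aligned}$$

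Take $\chi=\chi_1+\chi_2+\chi_3$, where $\chi_j$ has mean zero, $\chi_j''=-\frac2\eta q(R_j-\langle R_j\rangle)$, and

$$\begin{aligned}R_1&=G_1Y',\\R_2&=\mathbb E[\chi_1'(s+\eta z)Y'(s+z)],\\R_3&=\mathbb E[\chi_2'(s+\eta z)Y'(s+z)]+\tfrac\eta2\mathbb E[\chi_1''(s+\eta z)Y'(s+z)^2].\end{aligned}$$

Each $\chi_j$ is homogeneous of degree $j$ in $Y$, hence $\tilde O(|\varepsilon|^j)$ together with its $s$-derivatives. Clearly $\langle R_1\rangle=0$. Also $\langle R_2\rangle=-\frac2\eta\langle(qG_1G_{1-\eta}Y)\,Y'\rangle=0$, because the multiplier is even. The left side in Lemma 5 is therefore $\eta\langle R_3\rangle+\tilde O(\varepsilon^4)$.

Now $Y=\varepsilon Y_1+O(\varepsilon^2)$ in every $C^j$, with $Y_1=G_1w=2\cos s+2\sin2s$. Integration by parts gives $\langle R_3\rangle=\gamma\varepsilon^3+\tilde O(\varepsilon^4)$, where

$$\gamma=-\big\langle(qG_1G_{1-\eta}Y_1')\,(Y_1')^2\big\rangle-\frac4{\eta^2}\Big\langle\mathbb E\big[(qG_1Y_1)(s+\eta z)\,Y_1'(s+z)\big]\;qG_{1-\eta}Y_1\Big\rangle.$$

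Only the permutations of the frequency triples $\pm(1,1,-2)$ contribute. With $q_j=q(j)$, summing them gives

$$\gamma(\eta)=8q_1e^{-\frac{1+(1-\eta)^2}{2}}+4q_2e^{-2(1+(1-\eta)^2)}+\frac{16q_1}{\eta^2}e^{-3+3\eta-\eta^2}\big(q_2e^{-3\eta^2/2}-q_1\big).$$

Since $q_j=1+j^2\eta^2/4+O(\eta^4)$, the last parenthesis is $-\frac34\eta^2+O(\eta^4)$. Thus $\gamma$ is bounded on $(0,1]$ and tends to $8e^{-1}+4e^{-4}-12e^{-3}$ as $\eta\to0$. ∎
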